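\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\Lg}{Lg}
\DeclareMathOperator{\re}{Re}

\title{Failure of Step-Size-Uniform Convergence of Markovian Iteration for Degenerate $Z$-Coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bender and Zhang (2008) proved that the Markovian iteration for $Y$-coupled forward-backward stochastic differential equations (FBSDEs) with Lipschitz coefficients converges geometrically on short horizons, uniformly in the step size and without ellipticity. They left coupling through $Z$ open. Huang and Oosterlee have since treated scalar equations with nondegenerate additive noise. We show that without ellipticity the extension to $Z$-coupling is false. For every $k\geq1$ and $T>0$ we construct an FBSDE in dimension $2k^2+8$ with constant diffusion of rank one, zero driver, linear terminal function, and a drift of arbitrarily small $C^k$ norm. On every sufficiently fine uniform grid with $N$ steps, the first $c\sqrt N$ iterates, started from zero and computed exactly, all miss $Y_0$ by a fixed amount. If the drift may grow linearly in $Z$, the error can grow exponentially over the same range.

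We also prove two convergence results for bounded drift, deterministic diffusion of any rank, and short horizons. For Lipschitz coefficients, geometric convergence to the discrete solution sets in after $O(\sqrt N)$ iterations, so the order $\sqrt N$ is sharp. For coefficients with $d+4$ bounded derivatives in state dimension $d$, convergence is geometric uniformly in $N$. Smoothness can therefore replace ellipticity, but the number of derivatives needed grows with the dimension.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $W$ be a $d_3$-dimensional Brownian motion with its augmented filtration. We consider the coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\,\mathrm ds+\int_0^t\sigma(s)\,\mathrm dW_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,\mathrm ds-\int_t^T Z_s\,\mathrm dW_s,
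\end{aligned}
\right.
\end{equation}
for adapted, square-integrable processes with values in $\R^{d_1}\times\R^{d_2}\times\R^{d_2\times d_3}$. All coefficients are deterministic, and $\sigma(t)$ may have any rank. Degenerate noise arises whenever the state contains a running cost, an inventory, or a position driven by a velocity. Many numerical methods for \eqref{eq:fbsde} approximate its decoupling fields, that is, functions $u$ and $v$ with $Y_t=u(t,X_t)$ and $Z_t=v(t,X_t)$.

For Lipschitz coefficients and a short horizon, \eqref{eq:fbsde} is solved by Picard iteration on the processes, with no condition on the rank of $\sigma$ \cite{Antonelli,PT}. This iteration is poorly suited to simulation, because its $m$-th iterate depends on all earlier forward processes. Methods based on the associated parabolic PDE \cite{MPY,DM} use ellipticity and, in practice, a spatial grid. The Markovian iteration of Bender and Zhang \cite{BZ} avoids both difficulties. It inserts the current decoupling fields into the forward equation, solves the resulting decoupled problem, and takes its fields as the next iterate.

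When the forward coefficients do not depend on $Z$, Theorem~2.1 of \cite{BZ} gives geometric convergence with constants independent of the step size. It needs only Lipschitz coefficients together with a short horizon, weak coupling, or monotonicity, and it allows degenerate noise. Bender and Zhang explain that they had to exclude $Z$ from the forward equation because their proof requires uniform Lipschitz bounds for the iterated fields. The analysis of the deep BSDE method in \cite{HL} inherited this restriction. A posteriori estimates allowing $Z$-coupling were later obtained under monotonicity \cite{RSZ}, weak coupling \cite{NHO}, or ellipticity and regularity \cite{BF}. An iteration that averages forward paths is studied in \cite{CLX}.

For the Markovian iteration itself, the closest result is that of Huang and Oosterlee \cite{HO}. They consider \eqref{eq:fbsde} in one dimension, with $|\sigma(t)|\geq\underline\sigma>0$ and $g\in C^{1,1}$. Using Gaussian smoothing, they obtain the missing Lipschitz bound for the $Z$-fields and deduce geometric convergence under smallness conditions. Their bound contains the factor $1/\underline\sigma$. This leaves open whether the theorem of Bender and Zhang extends to $Z$-coupling in its original, possibly degenerate, setting.

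Our main result, Theorem~\ref{thm:main}, shows that it does not. Given $k$ and $T$, we construct one equation of the form \eqref{eq:fbsde}, with $d_1=2k^2+8$, whose drift is as small as we please in $C^k$. Its solution has constant $Y$ and $Z=0$, and the time discretization reproduces these values exactly. Nevertheless, for all large numbers $N$ of time steps, the iterates started from zero satisfy
\[
|Y_0^{\pi,m}-Y_0|\geq c\qquad\text{for all }1\leq m\leq c\sqrt N.
\]
Thus a short horizon, weak coupling, a smooth decoupling field and any dimension-independent number of bounded derivatives do not give uniform convergence, even in combination. The example turns the Gaussian representation of \cite{HO} into an amplifier. Each iteration can multiply an error in the $Z$-field by a factor of order $\sqrt N$ on a thin set, and the next forward process stays inside that set.

We then determine how far this failure extends, for bounded drift and short horizons. Theorem~\ref{thm:upper} shows that $O(\sqrt N)$ iterations always suffice for Lipschitz coefficients, which matches the example. Theorem~\ref{thm:smooth} shows that $d_1+4$ bounded derivatives restore geometric convergence, uniformly in $N$ and with no ellipticity. Its proof adapts the classical energy method for quasilinear hyperbolic systems, with boundedness in a high Sobolev norm and contraction in a low norm \cite{Kato,Majda}. The contraction step follows \cite{BZ,HO}. Throughout, conditional expectations are exact. The two convergence theorems measure the distance to the solution of the discrete scheme.

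Section~\ref{sec:scheme} recalls the scheme and explains what changes when the noise degenerates. Section~\ref{sec:failure} contains the counterexample, and Section~\ref{sec:conv} the convergence results. Section~\ref{sec:conclusion} lists the remaining questions. Three auxiliary lemmas are proved in the appendix.

\section{The Markovian iteration with degenerate noise}\label{sec:scheme}

Let $\pi$ be the grid $t_i=ih$, $0\leq i\leq N$, with $h=T/N$. Write $\Delta W_i=W_{t_{i+1}}-W_{t_i}$ and $\sigma_i=\sigma(t_i)$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Define
\[
(\mathcal G_i\phi)(x)=\E\bigl[\phi(x+\sigma_i\Delta W_i)\bigr],\qquad
(\mathcal D_i\phi)(x)=\frac1h\E\bigl[\phi(x+\sigma_i\Delta W_i)\Delta W_i^\top\bigr].
\]
If $\phi$ has a bounded continuous Jacobian $\nabla\phi$, Gaussian integration by parts gives $\mathcal D_i\phi=(\mathcal G_i\nabla\phi)\sigma_i$.

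We use the scheme of \cite{HO}, written for the fields. It starts from $u_i^{\pi,0}=0$ and $v_i^{\pi,0}=0$ for $i<N$. For $m\geq1$ it sets $u_N^{\pi,m}=g$ and, for $i=N-1,\ldots,0$,
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
A_i^{\pi,m}(x)&=x+h\,b\bigl(t_i,x,u_i^{\pi,m-1}(x),v_i^{\pi,m-1}(x)\bigr),\\
v_i^{\pi,m}&=(\mathcal D_iu_{i+1}^{\pi,m})\circ A_i^{\pi,m},\\
u_i^{\pi,m}&=(\mathcal G_iu_{i+1}^{\pi,m})\circ A_i^{\pi,m}+h\,f\bigl(t_i,\cdot,u_i^{\pi,m},v_i^{\pi,m}\bigr).
\end{aligned}
\right.
\end{equation}
For Lipschitz coefficients and $h\Lip(f)<1$, all these fields are well defined and Lipschitz, with constants that may depend on $h$ and $m$. The associated processes are given by $X_0^{\pi,m}=x_0$ and
\[
X_{i+1}^{\pi,m}=A_i^{\pi,m}(X_i^{\pi,m})+\sigma_i\Delta W_i,\qquad
Y_i^{\pi,m}=u_i^{\pi,m}(X_i^{\pi,m}),\qquad
\widehat Z_i^{\pi,m}=v_i^{\pi,m}(X_i^{\pi,m}).
\]
We denote one iteration by $F^\pi$, a fixed point by $(u^\pi,v^\pi)$, and its processes by $(X^\pi,Y^\pi,\widehat Z^\pi)$. When $f=0$, the implicit backward step coincides with the explicit step of \cite{BZ}, and
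\begin{equation}\label{eq:fzero}
u_i^{\pi,m}(x)=\E\bigl[g(X_N)\bigr],\qquad
v_i^{\pi,m}(x)=\frac1h\E\bigl[g(X_N)\Delta W_i^\top\bigr],
\end{equation}
where $(X_j)_{j\geq i}$ is the forward process of iteration $m$ restarted from $X_i=x$.

The constant $1$ and the components of $\Delta W_i/\sqrt h$ are orthonormal. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
|\mathcal G_i\phi|^2+h|\mathcal D_i\phi|^2\leq\mathcal G_i\bigl(|\phi|^2\bigr).
\end{equation}
At a single point, \eqref{eq:bessel} controls the $Z$-field at the cost of a factor $h^{-1/2}$. Summed along $X^{\pi,m}$, it controls $v^{\pi,m}$ in mean square with no such loss. The next iteration, however, evaluates $v^{\pi,m}$ along $X^{\pi,m+1}$. When the noise is degenerate, the laws of these two processes can be mutually singular. One process may cross a set in a single step while the next never leaves it. We show that the factor $h^{-1/2}$ can then be lost at every iteration.

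\section{Failure of uniform convergence}\label{sec:failure}

This section proves the following theorem. Section~\ref{sec:prelim} introduces a basic system in which the drift can detect both the grid and the iteration index. Section~\ref{sec:drift} adds a small perturbation, and Section~\ref{sec:iterates} computes the resulting iterates exactly.

\begin{theorem}[Failure of uniform convergence]\label{thm:main}
Let $k\geq1$ be an integer, let $T,\eta>0$, and let $d_1\geq2k^2+8$, $d_2=3$, $d_3=1$ and $f=0$. There exist a constant unit vector $\sigma$, a coordinate projection $g$, an initial state $x_0$, a drift $b\in C^k$, and constants $c>0$ and $N_0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The drift and its partial derivatives in $(t,x,y,z)$ up to order $k$ are bounded by $\eta$.
\item Equation \eqref{eq:fbsde} has a unique solution, and it satisfies $Y\equiv g(x_0)$ and $Z\equiv0$. The pair $(u_i^\pi,v_i^\pi)=(g,0)$ is a fixed point of $F^\pi$ for every $N$.
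\item For all $N\geq N_0$ and $1\leq m\leq c\sqrt N$,
\begin{equation}\label{eq:lower}
|Y_0^{\pi,m}-Y_0|\geq c.
\end{equation}
\end{enumerate}
If in (i) only the derivatives of orders $1,\ldots,k$ are required to be bounded by $\eta$, the right-hand side of \eqref{eq:lower} can be replaced by $c\,2^m$.
\end{theorem}

We prove both versions together, using a parameter $\varrho=1$ for the first and $\varrho=2$ for the second. Since coordinates with zero dynamics can be added, it suffices to take $d_1=2k^2+8$.

\subsection{Preliminaries}\label{sec:prelim}

The amplification rests on the following identity. Complex values are needed, because the expectation in it is the derivative of a periodic function and would otherwise have a zero.

\begin{lemma}[A Gaussian identity]\label{lem:gauss}
There are smooth $2\pi$-periodic functions $\omega_1,\omega_2:\R\to\Cx$ with nonpositive real parts such that, for $G\sim\mathcal N(0,1)$,
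\begin{equation}\label{eq:gauss}
e^{\omega_1(\phi)}\,\E\bigl[e^{\omega_2(\phi+G)}G\bigr]=\frac1{32},\qquad\phi\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The function $P(\phi)=\frac1{16}\bigl(8+e^{1/2}\sin\phi+\frac{\mathrm i}2e^2\sin2\phi\bigr)$ has positive real part and modulus less than one. Let $\omega_2$ be its principal logarithm. Then
\[
\E\bigl[P(\phi+G)G\bigr]=\E\bigl[P'(\phi+G)\bigr]=\tfrac1{16}(\cos\phi+\mathrm i\cos2\phi)=\tfrac1{16}Q(\cos\phi),
\]
where $Q(a)=a+\mathrm i(2a^2-1)$. For real $a$ we have $|Q(a)|^2=4a^4-3a^2+1\geq7/16$. Hence $1/(2Q)$ has modulus less than one and admits a smooth logarithm on $\R$. Let $\omega_1(\phi)$ be this logarithm evaluated at $\cos\phi$.
\end{proof}

Put $D=2k^2+1$ and identify $\Cx$ with $\R^2$. Smoothness is always meant in the real sense. We write
\[
x=(w,p,q,\xi,r,s)\in\R\times\R\times\R\times\Cx\times\Cx\times\R^D,\qquad
y=(y',y''),\quad z=(z',z'')\in\Cx\times\R,
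\]
and choose
\[
\sigma=(1,0,\ldots,0)^\top,\qquad g(x)=(\xi,q),\qquad x_0=(0,0,-2,0,0,0).
\]
Only $w$ carries noise. The coordinates $p$ and $q$ will reveal the grid and the iteration index. The coordinate $\xi$ accumulates the previous $Z$-field. The coordinate $r$ records the noise during two steps, and $s$ determines when this happens.

Fix smooth functions as follows, with bounded derivatives of every positive order.
\begin{itemize}[itemsep=1pt]
\item $\zeta:\R\to[0,1]$ equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.
\item $\psi:\R\to\R$ is bounded, with $\psi(a)=a$ on $[0,1]$ and $\psi=1$ on $(-\infty,-2]$.
\item $\Ex,\Lg:\Cx\to\Cx$ are bounded, with $\Ex(a)=e^a$ for $\re a\leq0$ and $\Lg(e^a)=a$ for $|a|\leq1$.
\item $\tau:\Cx\to\Cx$ is the identity if $\varrho=2$. If $\varrho=1$, it is bounded and $\tau(a)=a$ for $|a|\leq1$.
\end{itemize}
The basic drift is
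\begin{equation}\label{eq:b0}
b^0(t,x,y,z)=\bigl(0,\ \kappa t,\ -\kappa\psi(q-y''),\ \kappa\tau(z'),\ 0,\ 0\bigr).
\end{equation}
We fix $0<\kappa\leq1/(2T)$ so small that $b^0$ satisfies the bounds required in Theorem~\ref{thm:main} with $\eta/2$ in place of $\eta$. In this section, constants $C$ depend only on $k,T,\kappa$ and the fixed functions. Statements for large $N$ are ensured by enlarging $N_0$. None of the objects attached to a given $N$ depends on $N_0$.

For $0\leq i<N$ define
\[
p_{N,i}=\frac\kappa2(t_i^2-ht_i),\qquad
\gamma_i^0=1,\qquad
\gamma_i^m=\kappa h\sum_{j=i}^{N-1}\gamma_j^{m-1}=(\kappa h)^m\binom{N-i+m-1}{m}.
\]
Since $\gamma_i^m$ is nonincreasing in $i$,
\begin{equation}\label{eq:gamma}
\kappa h\,\gamma_i^{m-1}\leq\gamma_i^m\leq\tfrac12\gamma_i^{m-1},\qquad
\gamma_i^m\geq\frac{(\kappa(T-t_i))^m}{m!}.
\end{equation}
For $N\geq N_0$, $m\geq1$ and $1\leq i<N$, introduce the cutoff
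\[
\chi_{N,m,i}(t,x,y)=\zeta\bigl(N^4(t-t_i)\bigr)\,\zeta\bigl(N^4(p-p_{N,i})\bigr)\,
\zeta\Bigl(\frac{\psi(q-y'')}{\gamma_i^{m-1}}-1\Bigr).
\]
On the grid with $N$ steps, call a state $x$ \emph{admissible at time $i$} if $p=p_{N,i}$ and $q\leq-2$. In particular, $x_0$ is admissible at time $0$.

\begin{lemma}[Detection of the grid and the iteration index]\label{lem:select}
Let $b$ be a Lipschitz drift whose $w$-, $p$- and $q$-components are those of $b^0$, and let $N\geq N_0$ and $m\geq1$. The forward process of iteration $m$ preserves admissibility. If $x$ is admissible at time $i<N$, then the last component of $u_i^{\pi,m}(x)$ is $q-\gamma_i^m$, and
\[
\chi_{N',m',i'}\bigl(t_i,x,u_i^{\pi,m-1}(x)\bigr)=
\begin{cases}1,&(N',m',i')=(N,m,i),\\0,&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
We have $p_{N,i+1}=p_{N,i}+\kappa ht_i$. We claim that in iteration $m$, at time $i$ and for $q\leq-2$, the quantity $\psi(q-y'')$ equals $\gamma_i^{m-1}$. For $m=1$ this holds because $y''=0$. If it holds for $m$, then $q$ decreases by $\kappa h\gamma_j^{m-1}$ at step $j$. By \eqref{eq:fzero}, the last component of $u_i^{\pi,m}(x)$ is then $q-\gamma_i^m$. Since $\gamma_i^m\in[0,1]$, the claim follows for $m+1$.

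It remains to show that the other cutoffs vanish. Suppose that $\chi_{N',m',i'}$ does not, and put $h'=T/N'$. Then $t_i$ and $p_{N,i}$ lie within $N'^{-4}$ of $i'h'$ and $p_{N',i'}$, respectively. In particular, $t_i\geq h'/2$. The identity $t_i^2-2p_{N,i}/\kappa=ht_i$ and its analogue for $N'$ give $|h-h'|\,t_i\leq CN'^{-4}$. Hence $|h-h'|\leq CN'^{-3}$. If $N\neq N'$, however, then $|h-h'|\geq T/(N'(N'+1))$. For large $N_0$ we conclude that $N=N'$, and then that $i=i'$. Finally, by \eqref{eq:gamma}, the ratio $\gamma_i^{m-1}/\gamma_i^{m'-1}$ lies in $(\frac12,\frac32)$ only if $m=m'$.
\end{proof}

\subsection{Construction of the drift}\label{sec:drift}

Since $k^2/D<1/2$, we can fix $\alpha,\beta>0$ and an integer $m_0\geq1$, depending only on $k$, with
\begin{equation}\label{eq:exponents}
\beta D>1,\qquad k^2\beta<\alpha<\tfrac12,\qquad(\alpha-k^2\beta)\,m_0\geq22k^3.
\end{equation}
For a given $N$, put $M=\lfloor\kappa\sqrt{TN}/400\rfloor$. For $0\leq m\leq M$ define an amplitude $a_m$ and two length scales $\delta_m,\varepsilon_m$ by
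\begin{equation}\label{eq:scales}
\begin{gathered}
a_m=N^{-\alpha(m_0-m)^+}\varrho^{(m-m_0)^+},\\
\delta_m=N^{-4k-5-\beta(m\wedge m_0)-2k(m-m_0)^+},\qquad
\varepsilon_m=N^{-4k^2-5}\,\delta_{m\vee m_0}^{\,k}.
\end{gathered}
\end{equation}
For large $N$ they satisfy
\begin{equation}\label{eq:ratios}
\delta_{m+D}\leq\frac{\delta_m}{8N},\qquad
\frac{\varepsilon_{m-1}}{\varepsilon_m}=\begin{cases}1,&m\leq m_0,\\N^{2k^2},&m>m_0.\end{cases}
\end{equation}
Next define shrinking time windows $I_m=\{2,\ldots,n_m\}$ by
\[
n_0=\lfloor N/2\rfloor,\qquad n_m=n_{m-1}-1-\lceil L_m\rceil,\qquad
L_m=\frac{32\,a_m}{\kappa\sqrt h\,a_{m-1}}.
\]
The first $m_0$ decrements are $O(N^{1/2+\alpha})=o(N)$. Each later one is at most $65/(\kappa\sqrt h)$, and $M/(\kappa\sqrt h)\leq N/400$. Therefore, for large $N$,
\begin{equation}\label{eq:windows}
n_M\geq\frac N4+1,\qquad
\vartheta_{m,i}\coloneqq\frac{L_m}{n_{m-1}-i-1}\in\Bigl[\frac1N,1\Bigr]\quad\text{for }1\leq m\leq M,\ i\in I_m.
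\end{equation}

The coordinates of $s$ are used cyclically. Let $s_{(m)}$ be the coordinate whose index is congruent to $m$ modulo $D$, and let $\mathbf e_{(m)}$ be the corresponding unit vector. For $1\leq m\leq M$ and $1\leq i\leq n_0$, define $B_{N,m,i}=(0,0,0,B^\xi,B^r,B^s)$ by
\begin{align}
B^\xi&=\one_{\{m=1\}}\one_{I_0}(i)\,\kappa a_0\Ex(r/\varepsilon_0),\qquad
B^s=\frac{\delta_m}h\,\mathbf e_{(m)},\label{eq:Bxs}\\
B^r&=\frac{\varepsilon_{m-1}}h\,\one_{I_m}(i)\,\zeta\Bigl(\frac{s_{(m)}}{\delta_m}\Bigr)
\Bigl[\log\vartheta_{m,i}+\omega_1\Bigl(\frac w{\sqrt h}\Bigr)
+\Bigl(\frac{\varepsilon_{m-1}}{\varepsilon_m}-1\Bigr)\Lg\Bigl(\frac{z'}{a_{m-1}}\Bigr)\Bigr]\notag\\
&\quad+\frac{\varepsilon_{m-1}}h\,\one_{I_m}(i-1)\,\zeta\Bigl(\frac{s_{(m)}}{\delta_m}-1\Bigr)\,\omega_2\Bigl(\frac w{\sqrt h}\Bigr).\label{eq:Br}
\end{align}
The drift of the counterexample is
\begin{equation}\label{eq:b}
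b=b^0+\sum_{N\geq N_0}\sum_{m=1}^{M}\sum_{i=1}^{n_0}\chi_{N,m,i}\,B_{N,m,i}.
\end{equation}

The term $B^\xi$ introduces a very small error in the first iteration. The terms with $\omega_1$ and $\omega_2$ amplify it, so that it has size one after $m_0$ iterations. From then on, the term with $\Lg$ reads $r$ from the previous $Z$-field and stretches it. This moves the error to finer scales without reducing its size, and so allows later perturbations to be extremely small.

\begin{lemma}[Regularity of the drift]\label{lem:regular}
For $N_0$ large, the series in \eqref{eq:b} converges in $C^k$, and its sum has $C^k$ norm at most $\eta/2$.
\end{lemma}

\begin{proof}
There are at most $N^2$ terms for each $N$. It suffices to bound the $C^k$ norm of each by $CN^{-4}$.

Put $\mu=(m-m_0)^+$. Since $t_i\leq T/2$ and $\kappa h\geq N^{-2}$, \eqref{eq:gamma} gives $1/\gamma_i^{m-1}\leq CN^{2\mu}$. Hence each derivative of $\chi_{N,m,i}$ costs at most a factor $CN^{4+2\mu}$. The $s$-component therefore has $C^k$ norm at most
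\[
CN\delta_mN^{k(4+2\mu)}\leq CN^{-4}.
\]
In the $r$-component, each derivative costs at most $C/\delta_m$, because $1/\delta_m\geq N^{4+2\mu}$. Note that the term with $\Lg$ is present only when $m>m_0$, and then $a_{m-1}\geq1$. By \eqref{eq:ratios} and \eqref{eq:windows}, the norm is at most
\[
CN\varepsilon_{m-1}N^{2k^2}\delta_m^{-k}\leq CN^{1+4k^2}\varepsilon_m\delta_m^{-k}\leq CN^{-4}.
\]
In the $\xi$-component, each derivative costs at most $C/\varepsilon_0$. By \eqref{eq:exponents}, the norm is at most
\[
Ca_0\varepsilon_0^{-k}=CN^{-(\alpha-k^2\beta)m_0+8k^3+5k^2+5k}\leq CN^{-4}.\qedhere
\]
\end{proof}

\subsection{Exact form of the iterates}\label{sec:iterates}

Fix $N\geq N_0$, and let $V_i^m$ denote the complex component of $v_i^{\pi,m}$. For $0\leq m\leq M$ define the decreasing sets
\[
\mathcal R_m=\Bigl\{(r,s):\ \re r\leq0,\quad|r|\leq N(N-m)\varepsilon_m,\quad|s_{(l)}|\leq\tfrac14\delta_l\ \text{ for }1\leq l\leq m\Bigr\}.
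\]
Each of them contains $(0,0)$.

\begin{proposition}[Exact form of the iterates]\label{prop:exact}
Let $1\leq m\leq M$ and $0\leq i<N$. If $x$ is admissible at time $i$ and $(r,s)\in\mathcal R_m$, then
\begin{equation}\label{eq:exact}
V_i^m(x)=a_m\one_{I_m}(i)\,e^{r/\varepsilon_m}.
\end{equation}
Moreover, the complex component of $Y_0^{\pi,m}$ equals $\kappa h\,a_{m-1}(n_{m-1}-1)$.
\end{proposition}

\begin{proof}
We use induction on $m$. By Lemma~\ref{lem:select}, the drift in iteration $m$ at a state admissible at time $j$ is $b^0+B_{N,m,j}$ if $1\leq j\leq n_0$, and $b^0$ otherwise. If in addition $(r,s)\in\mathcal R_{m-1}$, its $\xi$-component is
\begin{equation}\label{eq:reward}
\kappa a_{m-1}\one_{I_{m-1}}(j)\,e^{r/\varepsilon_{m-1}}.
\end{equation}
For $m=1$ this follows from $v^{\pi,0}=0$ and \eqref{eq:Bxs}. For $m\geq2$ it follows from \eqref{eq:b0} and the induction hypothesis. Here $\tau$ acts as the identity, since $|V_j^{m-1}|\leq1$ at these states when $\varrho=1$.

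Restart iteration $m$ from $x$ at time $i$, and denote the last three coordinates of the forward process by $(\xi_j,r_j,s_j)$.

\medskip\noindent\textit{Part 1: The motion of $s$.}
At each step $j$ with $i\vee1\leq j\leq n_0$, the coordinate $s_{(m)}$ increases by $\delta_m$. Otherwise $s$ does not move. Thus $|s_{(m)}|$ never exceeds $(N+\frac14)\delta_m$. By \eqref{eq:ratios}, this is at most $\delta_l/4$ for every $l<m$ congruent to $m$ modulo $D$. Hence every $s_j$ satisfies the constraints defining $\mathcal R_{m-1}$.

For $i\vee1\leq j\leq n_0$, the value of $s_{(m)}/\delta_m$ at time $j$ is within $\frac14$ of $j-(i\vee1)$. The first line of \eqref{eq:Br} can therefore act only if $j=i\vee1\in I_m$, and the second only if $j-1=i\vee1\in I_m$. In those cases the relevant factor $\zeta$ equals one. Recall that $0,1\notin I_m$.

\medskip\noindent\textit{Part 2: Starting times outside $I_m$.}
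If $i\notin I_m$, then $r_j=r$ for all $j$, and the process stays in $\mathcal R_{m-1}$. By \eqref{eq:reward}, $\xi_N$ is deterministic, so \eqref{eq:fzero} gives $V_i^m(x)=0$. For $i=0$ and $x=x_0$ we obtain $\xi_N=\kappa h\,a_{m-1}(n_{m-1}-1)$, which is the last assertion of the proposition.

\medskip\noindent\textit{Part 3: Starting times in $I_m$.}
Let $i\in I_m$, and put $\phi=w/\sqrt h$ and $G=\Delta W_i/\sqrt h$. If $m>m_0$, then $|r/\varepsilon_{m-1}|\leq N^{2-2k^2}\leq1$. Since $i\in I_{m-1}$, the induction hypothesis gives
\[
\Lg\bigl(V_i^{m-1}(x)/a_{m-1}\bigr)=r/\varepsilon_{m-1}.
\]
If $m\leq m_0$, the term with $\Lg$ is absent and $\varepsilon_m=\varepsilon_{m-1}$. In both cases, Part~1 and \eqref{eq:Br} yield
\[
\frac{r_{i+1}}{\varepsilon_{m-1}}=\frac r{\varepsilon_m}+\log\vartheta_{m,i}+\omega_1(\phi),\qquad
\frac{r_j}{\varepsilon_{m-1}}=\frac{r_{i+1}}{\varepsilon_{m-1}}+\omega_2(\phi+G)\quad(j\geq i+2).
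\]
The three added terms have nonpositive real parts, and their moduli sum to at most $\log N+C\leq N$. The process therefore stays in $\mathcal R_{m-1}$, and \eqref{eq:reward} gives
\[
\xi_N=\xi+\kappa h\,a_{m-1}\sum_{j=i}^{n_{m-1}}e^{r_j/\varepsilon_{m-1}}.
\]
The terms $j=i$ and $j=i+1$ are deterministic. The remaining $n_{m-1}-i-1$ terms are all equal. By \eqref{eq:fzero} and \eqref{eq:gauss},
\begin{align*}
V_i^m(x)=\frac{\E[\xi_NG]}{\sqrt h}
&=\kappa\sqrt h\,a_{m-1}(n_{m-1}-i-1)\,\vartheta_{m,i}\,e^{r/\varepsilon_m}\,
e^{\omega_1(\phi)}\E\bigl[e^{\omega_2(\phi+G)}G\bigr]\\
&=\frac{\kappa\sqrt h\,a_{m-1}L_m}{32}\,e^{r/\varepsilon_m}=a_me^{r/\varepsilon_m}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertion (i) follows from the choice of $\kappa$ and Lemma~\ref{lem:regular}.

For (ii), all cutoffs vanish when $y=g(x)$, because then $\psi(q-y'')=0$. Hence $b(t,x,g(x),0)=(0,\kappa t,0,0,0,0)$. The linear map $g$ annihilates both this vector and $\sigma$. It follows that $(g,0)$ is a fixed point of $F^\pi$, and that it defines a solution of \eqref{eq:fbsde} with $Y\equiv g(x_0)$ and $Z\equiv0$. For any solution, $U=Y-g(X)$ satisfies
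\[
\mathrm dU_t=-g\bigl(b(t,X_t,Y_t,Z_t)\bigr)\,\mathrm dt+Z_t\,\mathrm dW_t,\qquad U_T=0,
\]
with a drift bounded by $C(|U_t|+|Z_t|)$. It\^o's formula for $|U|^2$ and Gronwall's inequality give $U=0$ and $Z=0$. This determines $X$, so the solution is unique.

For (iii), recall that $Y_0=(0,-2)$. If $m_0<m\leq M$, Proposition~\ref{prop:exact} and \eqref{eq:windows} give
\[
|Y_0^{\pi,m}-Y_0|\geq\frac{\kappa T}4\,\varrho^{\,m-1-m_0}.
\]
If $m\leq m_0$, Lemma~\ref{lem:select} and \eqref{eq:gamma} give $|Y_0^{\pi,m}-Y_0|\geq\gamma_0^m\geq(\kappa T)^{m_0}/m_0!$. Both versions of \eqref{eq:lower} follow for small $c$.
\end{proof}

\begin{remark}[What the example rules out]
For $\varrho=1$, the $Z$-fields are bounded by one at all the states used in the proof. Truncating them at any level of at least one therefore does not remove the error. The quantity that becomes large is their Lipschitz constant. By \eqref{eq:exact}, it is at least $1/\varepsilon_m$ for $m_0\leq m\leq M$. Thus the uniform Lipschitz bound on which the proofs in \cite{BZ,HO} depend is false here, and so is the conclusion drawn from it.
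\end{remark}

\section{Convergence analysis}\label{sec:conv}

We now prove what remains true without ellipticity. Section~\ref{sec:convprelim} gives the assumptions and constructs the discrete solution. Section~\ref{sec:sqrt} treats Lipschitz coefficients, and Section~\ref{sec:smooth} smooth ones. The notation specific to Section~\ref{sec:failure} is no longer in use.

\subsection{Preliminaries}\label{sec:convprelim}

\begin{assumption}\label{ass:lip}
There is $K\geq1$ such that $|b|\leq K$, $|\sigma|\leq K$, $\Lip(g)\leq K$, and, for $H\in\{b,f\}$ and all arguments,
\[
|H(t,x_1,y_1,z_1)-H(t,x_2,y_2,z_2)|\leq K\bigl(|x_1-x_2|+|y_1-y_2|+|z_1-z_2|\bigr).
\]
\end{assumption}

The first lemma is the usual one-step estimate; compare Lemma~3.3 of \cite{BZ} and Lemma~3.1 of \cite{HO}. Both lemmas below are proved in the appendix.

\begin{lemma}[Backward stability]\label{lem:step}
Let $U$ be a square-integrable function of $\Delta W_i$ with values in $\R^{d_2}$. Suppose that
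\[
y=\E[U]+h\varphi,\qquad z=h^{-1}\E[U\Delta W_i^\top],\qquad|\varphi|\leq K(\lambda+|y|+|z|)
\]
for some $\lambda\geq0$. There are $C,h_0>0$, depending only on $K$, such that for $h\leq h_0$,
\[
|y|^2+\tfrac h2|z|^2\leq(1+Ch)\,\E|U|^2+Ch\lambda^2.
\]
\end{lemma}

\begin{lemma}[The discrete solution]\label{lem:fixed}
Under Assumption~\ref{ass:lip}, there is $T_0>0$, depending only on $K$, such that for $T\leq T_0$ and every $N$ the map $F^\pi$ has a unique fixed point. It satisfies $\Lip(u_i^\pi)\leq2K$ for all $i$.
\end{lemma}

\subsection{The sharp number of iterations}\label{sec:sqrt}

\begin{theorem}[Convergence after $O(\sqrt N)$ iterations]\label{thm:upper}
Let Assumption~\ref{ass:lip} hold, and suppose that $F^\pi$ has a fixed point with $\max_i\Lip(u_i^\pi)\leq L$. There are $C,C',h_0>0$, depending only on $K$, $L$ and $T$, such that for $h\leq h_0$ and $m\geq1$,
\begin{equation}\label{eq:upper}
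\max_{i<N}\bigl(\|u_i^{\pi,m}-u_i^\pi\|_\infty+\|v_i^{\pi,m}-v_i^\pi\|_\infty\bigr)\leq(C\sqrt h)^m\binom{N+m-1}m.
\end{equation}
In particular, the left-hand side is at most $2^{-m}$ whenever $m\geq C'\sqrt N$.
\end{theorem}

\begin{proof}
Put $e_i^m=\|u_i^{\pi,m}-u_i^\pi\|_\infty$ and $E_i^m=e_i^m+\|v_i^{\pi,m}-v_i^\pi\|_\infty$, and let
\[
\beta_i^m=\bigl\|b(t_i,\cdot,u_i^{\pi,m},v_i^{\pi,m})-b(t_i,\cdot,u_i^\pi,v_i^\pi)\bigr\|_\infty.
\]
Then $\beta_i^0\leq2K$, $\beta_i^m\leq KE_i^m$ and $e_N^m=0$. Let $A_i^\pi$ be the map in \eqref{eq:scheme} associated with the fixed point. For fixed $x$, the variable
\[
U=u_{i+1}^{\pi,m}\bigl(A_i^{\pi,m}(x)+\sigma_i\Delta W_i\bigr)-u_{i+1}^\pi\bigl(A_i^\pi(x)+\sigma_i\Delta W_i\bigr)
\]
satisfies $|U|\leq e_{i+1}^m+Lh\beta_i^{m-1}$. This uses the Lipschitz constant of the fixed point only. Lemma~\ref{lem:step} with $\lambda=0$ and Bessel's inequality give
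\[
e_i^m\leq(1+Ch)\bigl(e_{i+1}^m+Lh\beta_i^{m-1}\bigr),\qquad
\sqrt h\,\|v_i^{\pi,m}-v_i^\pi\|_\infty\leq e_{i+1}^m+Lh\beta_i^{m-1}.
\]
Iterating backward, we obtain $E_i^m\leq C_0\sqrt h\sum_{j=i}^{N-1}\beta_j^{m-1}$ with $C_0=C_0(K,L,T)$. Induction on $m$ then yields
\[
E_i^m\leq2\,(C_0K\sqrt h)^m\binom{N-i+m-1}m,
\]
which proves \eqref{eq:upper}. Finally, $\binom{N+m-1}m\leq\bigl(e(1+N/m)\bigr)^m$. The right-hand side of \eqref{eq:upper} is thus at most $\bigl(Ce\sqrt h+Ce\sqrt{TN}/m\bigr)^m$, and the last assertion follows.
\end{proof}

By Lemma~\ref{lem:fixed}, the hypothesis on the fixed point holds on short horizons. It also holds, for every $T$, in the bounded version of Theorem~\ref{thm:main}. In that example the iteration therefore converges on every fine grid, and the number of iterations needed to reach a small fixed accuracy is exactly of order $\sqrt N$.

\subsection{Uniform convergence for smooth coefficients}\label{sec:smooth}

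The counterexample amplifies the error on sets of very small volume. This suggests integrating \eqref{eq:bessel} over space and recovering pointwise bounds from Sobolev's inequality. Put $\ell=\lfloor d_1/2\rfloor+2$, so that $2\ell\leq d_1+4$.

\begin{assumption}\label{ass:smooth}
The functions $b(t,\cdot)$, $f(t,\cdot)$ and $g$ are of class $C^{2\ell}$, and their partial derivatives of orders $1,\ldots,2\ell$ are bounded by $K$.
\end{assumption}

Call a function \emph{regular} if it has bounded continuous derivatives of orders $1,\ldots,2\ell$. For $a\in\R^{d_1}$ define the seminorms
\[
\|\phi\|_a^2=\sum_{1\leq|\nu|\leq2\ell}\int_{\R^{d_1}}|\partial^\nu\phi(x)|^2e^{-|x-a|}\,\mathrm dx,\qquad
[\phi]_j=\max_{1\leq|\nu|\leq j}\|\partial^\nu\phi\|_\infty.
\]
Since $2\ell-(\ell+1)>d_1/2$, Sobolev's inequality on unit balls gives
\begin{equation}\label{eq:sobolev}
[\phi]_{\ell+1}\leq C\sup_a\|\phi\|_a.
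\end{equation}

\begin{lemma}[Weighted Sobolev estimates]\label{lem:sobolev}
Let $|\sigma|\leq K$ and $\Lambda\geq1$. There are $C,h_0>0$, depending only on $K$, $\Lambda$ and the dimensions, such that the following hold for $h\leq h_0$, all $a$, and all regular $\phi$, $B$ and $H$.
\begin{enumerate}[label=(\roman*)]
\item $\|\mathcal G_i\phi\|_a^2+h\|\mathcal D_i\phi\|_a^2\leq(1+Ch)\|\phi\|_a^2$.
\item If $|B|\leq K$, $[B]_\ell\leq\Lambda$ and $A(x)=x+hB(x)$, then
\[
[\phi\circ A]_\ell\leq(1+Ch)[\phi]_\ell,\qquad
\|\phi\circ A\|_a\leq(1+Ch)\|\phi\|_a+Ch[\phi]_\ell\|B\|_a.
\]
\item If $[H]_{2\ell}\leq\Lambda$ and $[\phi]_\ell\leq\Lambda$, then $[H(\cdot,\phi)]_\ell\leq C$ and $\|H(\cdot,\phi)\|_a\leq C(1+\|\phi\|_a)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Uniform geometric convergence without ellipticity]\label{thm:smooth}
Let Assumptions~\ref{ass:lip} and~\ref{ass:smooth} hold. There are $T_0,C>0$, depending only on $K$ and the dimensions, with the following property. For $T\leq T_0$, all $N,m\geq1$ and all $x_0$, the fields $u_i^{\pi,m}$ and $v_i^{\pi,m}$ are $C$-Lipschitz, and
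\begin{equation}\label{eq:geometric}
\max_{i\leq N}\E\bigl[|X_i^{\pi,m}-X_i^\pi|^2+|Y_i^{\pi,m}-Y_i^\pi|^2\bigr]
+h\sum_{i=0}^{N-1}\E|\widehat Z_i^{\pi,m}-\widehat Z_i^\pi|^2\leq C\,4^{-m}.
\end{equation}
\end{theorem}

\begin{proof}
We take $T_0\leq1$, so that all constants are independent of $T$. Since $h\leq T_0$, any smallness condition on $h$ is met by decreasing $T_0$. We drop $\pi$ from the notation for the iterates.

\medskip\noindent\textit{Part 1: Uniform Lipschitz bounds.}
Choose $R\geq1$, depending only on $K$ and the dimensions, with $\sup_a\|g\|_a^2\leq R^2/2$. By \eqref{eq:sobolev} and the identity $\mathcal D_i\phi=(\mathcal G_i\nabla\phi)\sigma_i$, there is $\Lambda\geq1$ such that
\begin{equation}\label{eq:low}
\sup_a\|\phi\|_a\leq R\quad\Longrightarrow\quad[\mathcal G_i\phi]_\ell\leq\Lambda/3\ \text{ and }\ [\mathcal D_i\phi]_\ell\leq\Lambda/3.
\end{equation}
We prove by induction on $m$ that the fields are regular and that, for all $a$ and $i<N$,
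\begin{equation}\label{eq:invariant}
\|u_i^m\|_a^2+\frac h2\sum_{j=i}^{N-1}\|v_j^m\|_a^2\leq R^2,\qquad[u_i^m]_\ell\leq\Lambda,\qquad[v_i^m]_\ell\leq\Lambda.
\end{equation}
This is clear for $m=0$. Assume it for $m-1$, and put $B_i=b(t_i,\cdot,u_i^{m-1},v_i^{m-1})$. Lemma~\ref{lem:sobolev}(iii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Bbound}
[B_i]_\ell\leq C,\qquad h\sum_{i=0}^{N-1}\|B_i\|_a\leq C\sqrt T.
\end{equation}

We now argue backward in $i$. Suppose that $u_{i+1}^m$ is regular with $\sup_a\|u_{i+1}^m\|_a\leq R$, and put $P=(\mathcal G_iu_{i+1}^m)\circ A_i^m$. The functions $P$ and $v_i^m$ are regular, since $\mathcal G_i$ and $\mathcal D_i$ commute with derivatives. By \eqref{eq:low} and Lemma~\ref{lem:sobolev}(ii), both $[P]_\ell$ and $[v_i^m]_\ell$ are at most $\Lambda/2$ for small $h$. Parts (i) and (ii) of that lemma give
\[
\bigl(\|P\|_a^2+h\|v_i^m\|_a^2\bigr)^{1/2}\leq(1+Ch)\|u_{i+1}^m\|_a+Ch\|B_i\|_a.
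\]
Since $h\|B_i\|_a\leq C$, squaring yields
\begin{equation}\label{eq:energy1}
\|P\|_a^2+h\|v_i^m\|_a^2\leq\|u_{i+1}^m\|_a^2+Ch(1+\|B_i\|_a)\leq C.
\end{equation}

By the implicit function theorem, the solution of $y=\bar y+hf(t_i,x,y,z)$ has the form $y=\bar y+h\widetilde f(x,\bar y,z)$, where $[\widetilde f]_{2\ell}\leq C$ uniformly for small $h$. Thus $u_i^m=P+h\widetilde f(\cdot,P,v_i^m)$ is regular. Lemma~\ref{lem:sobolev}(iii) gives $[u_i^m]_\ell\leq\Lambda/2+Ch\leq\Lambda$ and
\[
\|u_i^m\|_a\leq\|P\|_a+Ch(1+\|v_i^m\|_a).
\]
By \eqref{eq:energy1}, both $\|P\|_a$ and $h\|v_i^m\|_a$ are bounded. Squaring and using Young's inequality, we find $\|u_i^m\|_a^2\leq\|P\|_a^2+\frac h2\|v_i^m\|_a^2+Ch$. Together with \eqref{eq:energy1}, this gives
\[
\|u_i^m\|_a^2+\tfrac h2\|v_i^m\|_a^2\leq\|u_{i+1}^m\|_a^2+Ch(1+\|B_i\|_a).
\]
Sum this inequality and its counterparts at the later indices. By \eqref{eq:Bbound}, the first expression in \eqref{eq:invariant} is at most $R^2/2+C\sqrt T$. For small $T_0$ this is at most $R^2$, which closes both inductions.

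\medskip\noindent\textit{Part 2: Contraction.}
The fixed point exists by Lemma~\ref{lem:fixed}. Write $\theta_i^m=(u_i^m,v_i^m)$, $\Theta=(Y,\widehat Z)$ and $\mathcal E_m=\max_i\E|X_i^m-X_i^\pi|^2$. Applying Lemma~\ref{lem:step} conditionally, with $\lambda=|X_i^m-X_i^\pi|$, and summing over $i$ gives
\begin{equation}\label{eq:backward}
\max_i\E|Y_i^m-Y_i^\pi|^2+h\sum_{i=0}^{N-1}\E|\widehat Z_i^m-\widehat Z_i^\pi|^2\leq C\mathcal E_m.
\end{equation}
By Part~1,
\begin{equation}\label{eq:transfer}
|\theta_i^m(X_i^{m+1})-\Theta_i^\pi|\leq C|X_i^{m+1}-X_i^m|+|\theta_i^m(X_i^m)-\Theta_i^\pi|,
\end{equation}
and $\theta_i^m(X_i^m)=\Theta_i^m$. The noise cancels in $X^{m+1}-X^\pi$. The Cauchy--Schwarz inequality, \eqref{eq:backward} and \eqref{eq:transfer} therefore give
\[
\mathcal E_{m+1}\leq CT(\mathcal E_{m+1}+\mathcal E_m).
\]
For small $T_0$ we obtain $\mathcal E_{m+1}\leq\mathcal E_m/4$. Since $\mathcal E_1\leq4K^2T^2$, estimate \eqref{eq:geometric} follows from \eqref{eq:backward}.
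\end{proof}

\begin{remark}[Smoothness and dimension]
Fix $d_1\geq10$, $d_2=3$ and $d_3=1$. Let $k^*$ be the least $k\geq1$ such that Assumption~\ref{ass:lip} and a bound $K$ on the derivatives of orders $1,\ldots,k$ imply \eqref{eq:geometric}, with $T_0$ and $C$ depending only on $K$ and the dimensions. Theorems~\ref{thm:main} and~\ref{thm:smooth} give
\[
\sqrt{(d_1-8)/2}<k^*\leq d_1+4.
\]
\end{remark}

\begin{remark}[Enforcing the Lipschitz bound]
Suppose only that Assumption~\ref{ass:lip} holds and that the pairs $(u_i^\pi,v_i^\pi)$ are $\Lambda$-Lipschitz. Modify the scheme by passing to the next iteration a minimizer $\theta_i^m$ of $\E|\theta(X_i^m)-\Theta_i^m|^2$ over all $\Lambda$-Lipschitz maps $\theta$. Comparison with the fixed point bounds the minimum by $2\Lambda^2\mathcal E_m+2\E|\Theta_i^m-\Theta_i^\pi|^2$. This controls the last term in \eqref{eq:transfer}, so Part~2 gives \eqref{eq:geometric} with $T_0$ and $C$ depending only on $K$ and $\Lambda$. In particular, on short horizons this modification converges uniformly for the bounded example of Theorem~\ref{thm:main}.
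\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of Bender and Zhang does not extend to $Z$-dependent drifts when the noise is degenerate. For Lipschitz coefficients, bounded drift, deterministic diffusion and short horizons, the worst-case number of iterations is exactly of order $\sqrt N$. In the same setting, geometric convergence uniformly in the step size returns if the coefficients are smooth enough. The required smoothness grows with the dimension.

Several questions remain. Our bounds place the required number of derivatives between the orders $\sqrt{d_1}$ and $d_1$. We do not know whether the iteration can fail in dimensions below ten. The counterexample is also tuned to the uniform grids, so it does not settle the behavior of the iteration in continuous time.

\appendix
\section{Proofs of auxiliary results}

\subsection{Backward stability and the discrete solution}

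\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $|\E U|^2=|y-h\varphi|^2\geq|y|^2-2h|y||\varphi|$. Bessel's inequality gives $|\E U|^2+h|z|^2\leq\E|U|^2$. Hence, by Young's inequality,
\[
|y|^2+h|z|^2\leq\E|U|^2+2h|y||\varphi|\leq\E|U|^2+h\bigl(C|y|^2+\lambda^2+\tfrac12|z|^2\bigr).
\]
Move the terms in $y$ and $z$ to the left and divide by $1-Ch$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
We proceed backward from $u_N^\pi=g$. Suppose that $u_{i+1}^\pi$ is determined and that $L\coloneqq\Lip(u_{i+1}^\pi)\leq2K$. For $x,a\in\R^{d_1}$, let $S(x,a)=(y,z)$ solve
\[
z=(\mathcal D_iu_{i+1}^\pi)(a),\qquad y=(\mathcal G_iu_{i+1}^\pi)(a)+hf(t_i,x,y,z).
\]
For two pairs $(x,a)$, Lemma~\ref{lem:step} bounds the differences by
\begin{equation}\label{eq:S}
|\Delta y|^2+\tfrac h2|\Delta z|^2\leq(1+Ch)L^2|\Delta a|^2+Ch|\Delta x|^2.
\end{equation}
For fixed $x$, the map $a\mapsto x+hb(t_i,x,S(x,a))$ thus has Lipschitz constant at most $C\sqrt h$. For small $h$ it has a unique fixed point $a(x)$. This determines $(u_i^\pi,v_i^\pi)(x)=S(x,a(x))$ uniquely.

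For the fixed points at two states and any $\gamma>0$, Young's inequality gives
\[
|\Delta a|^2\leq(1+\gamma h)|\Delta x|^2+3K^2h(\gamma^{-1}+h)\bigl(|\Delta x|^2+|\Delta y|^2+|\Delta z|^2\bigr).
\]
Take $\gamma=96K^4$, and let $h$ be so small that $h\leq1/\gamma$ and $1+Ch\leq2$ in \eqref{eq:S}. After substitution, the term in $\Delta z$ is absorbed by the left-hand side of \eqref{eq:S}. We obtain $\Lip(u_i^\pi)^2\leq L^2+Ch$, with $C$ depending only on $K$. Hence $\Lip(u_i^\pi)^2\leq K^2+CT\leq4K^2$ for small $T_0$, and the induction continues.
\end{proof}

\subsection{Weighted Sobolev estimates}

\begin{proof}[Proof of Lemma~\ref{lem:sobolev}]
Write $\rho(x)=e^{-|x-a|}$.

(i) For each $x$ there is a unit vector $\mathbf n$ with $|x+y-a|\geq|x-a|+\mathbf n\cdot y$ for all $y$. Therefore
\[
(\mathcal G_i\rho)(x)\leq\rho(x)\,\E\bigl[e^{-\mathbf n\cdot\sigma_i\Delta W_i}\bigr]\leq e^{K^2h/2}\rho(x).
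\]
Apply \eqref{eq:bessel} to each $\partial^\nu\phi$, multiply by $\rho$ and integrate. The claim follows because $\mathcal G_i$ is symmetric with respect to Lebesgue measure, and both operators commute with derivatives.

(ii) For small $h$, the map $A$ is a diffeomorphism with $\det\nabla A\geq1-Ch$. Also $\rho\leq e^{Kh}\rho\circ A$. Composition with $A$ therefore increases the $L^2(\rho\,\mathrm dx)$ norm by at most a factor $1+Ch$. By the chain rule, $\partial^\nu(\phi\circ A)-(\partial^\nu\phi)\circ A$ is, componentwise, a finite sum of terms
\[
(\partial^{\nu_0}\phi)\circ A\ \prod_{j=1}^nh\,\partial^{\nu_j}B,\qquad
n\geq1,\quad|\nu_j|\geq1,\quad\sum_{j=0}^n(|\nu_j|-1)=|\nu|-1.
\]
If $|\nu|\leq\ell$, each term is at most $Ch[\phi]_\ell$. This gives the first bound. If $|\nu|\leq2\ell$, at most one factor has order greater than $\ell$. If that factor is $\partial^{\nu_j}B$, the term is at most $Ch[\phi]_\ell|\partial^{\nu_j}B|$. In every other case it is at most $Ch|\partial^{\nu_0}\phi|\circ A$. Taking weighted $L^2$ norms gives the second bound.

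(iii) A derivative $\partial^\nu[H(\cdot,\phi)]$ is a finite sum of products. Each consists of one derivative of $H$, of order between $1$ and $|\nu|$, and of derivatives of $\phi$ whose positive orders sum to at most $|\nu|$. If $|\nu|\leq\ell$, all factors are bounded. If $|\nu|\leq2\ell$, at most one derivative of $\phi$ has order greater than $\ell$. We estimate that factor in $L^2(\rho\,\mathrm dx)$ and the others in the supremum norm. Since $\rho$ is integrable, the claim follows.
\end{proof}

\end{document}
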